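# A law of small numbers for massive multiple tests under arbitrary Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $m$ two-sided $z$, $t$ or $F$ tests of true null hypotheses, carried out at a significance threshold of order $1/m$. The numerators are jointly Gaussian and of fixed dimension, the denominators are independent of the numerators, and the error degrees of freedom tend to infinity at any rate. With no assumption on the correlations, it is shown that every limit law of the number of false positives is a mixture of compound Poisson laws. This follows from a structure theorem: in the limit the rejections split into clusters, different clusters are uncorrelated, and the clusters form a Cox process. Asymptotically sharp error bounds follow. Independence is least favorable for every bounded, nondecreasing, concave loss in the number of false positives. The threshold $-k\log(1-\delta)/m$ controls the probability of $k$ or more false positives at any level $\delta\le 1/(k+2)$, and its constant cannot be increased. An example shows that the limit theorem fails for $t$ tests with one error degree of freedom.

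## 1. Introduction

In genome-wide studies the test statistics are strongly correlated, in a pattern that is largely unknown. Cheng [6] studied the rule that rejects all hypotheses with P values below a common threshold, calibrated to equal the Bonferroni threshold when every null hypothesis is true. In his error measure, the erroneous rejection ratio (ERR), dependence enters only through the probability of at least one rejection. He bounded this probability by assuming positive orthant dependence. Other error measures, such as the false discovery rate (FDR) and the probability of $k$ or more false positives, involve the whole distribution of the number $V$ of false positives. This raises a basic question: which distributions can $V$ have when the correlations are arbitrary?

For $z$ tests, Šidák's inequality [15] bounds $\Pr(V=0)$ under every correlation matrix. Limit laws are known under structural assumptions.

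- Stationary Gaussian sequences with correlations $o(1/\log n)$ at lag $n$ behave as if independent (Berman [2]; Leadbetter *et al.* [10]).
- Correlations of exact order $1/\log n$ produce a random intensity (Mittal and Ylvisaker [14]; for slower decay see also Li and Muirhead [12]).
- Correlations close to one produce clusters (Hsing *et al.* [8]).
- Clarke and Hall [7] studied the clustering of false positives for linear processes.
- For the planar Gaussian free field, at a threshold where the expected count is unbounded, Biskup and Louidor [4, 5] obtained clusters and a random intensity together.

This paper shows that clusters and a random intensity are the only two effects that Gaussian dependence can have at thresholds of Bonferroni order. No stationarity, mixing, sparsity or sign condition is imposed. The main result, Theorem 3.1, requires only that the expected number of rejections is bounded and that the standardized critical values are large and comparable to one another. It applies to $t$ and $F$ tests whose error degrees of freedom diverge, however slowly compared with $m$. To my knowledge, no limit theorem for the number of false positives was previously available for arbitrary correlations.

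The proof starts from the fact that a small Gaussian perturbation of the data preserves their law. This idea was used by Biskup and Louidor [4], building on Liggett [13]. Letting the extreme values evolve together with their correlation matrix is familiar from spin glass theory (Arguin and Aizenman [1]). In [4] the independence of different clusters comes from the geometry of the field. Here it has to be derived. The key step shows that positive correlation is a transitive relation among the limiting rejections.

Section 2 gives the model. Section 3 states the structure theorem, and Section 4 derives error properties from it. Section 5 contains concluding remarks. All proofs are in the Appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$, the standard normal upper tail is $\bar\Phi$, and $\Pi_\mu$ is a Poisson variable with mean $\mu$. The relation $a_m\simeq b_m$ means $a_m/b_m\to1$. Dependence on $m$ is usually suppressed.

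## 2. The number of false positives

### 2.1. The testing model

Fix $r\ge1$. The statistics for the $m$ true null hypotheses are $\|Z_i\|/D_i$, where

$$
\begin{aligned}
&Z_1,\dots,Z_m \text{ are jointly Gaussian, each } N(0,I_r);\\
&D_i>0,\quad \nu D_i^2\sim\chi^2_\nu,\quad (D_1,\dots,D_m)\text{ is independent of }(Z_1,\dots,Z_m).
\end{aligned}\tag{2.1}
$$

The cross-covariances of the $Z_i$ and the joint law of the $D_i$ are arbitrary. The value $\nu=\infty$ means $D_i=1$. Model (2.1) contains the two-sided $t$ tests ($r=1$) and the ANOVA $F$ tests computed from independent Gaussian observations with any covariance matrix, each variable using its own variance estimate. Let $P_i$ be the P value of the $i$th statistic and put

$$
V=\#\{i:P_i\le\alpha\},\qquad m\alpha\to\lambda\in(0,\infty).\tag{2.2}
$$

False null hypotheses may also be present, but they do not affect $V$.

### 2.2. Two effects of dependence

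**Example 2.1.** Let $\gamma_k\ge0$ satisfy $\sum_{k\ge1} k\gamma_k\le\lambda$. For each $k$, form $\lfloor m\gamma_k/\lambda\rfloor$ blocks of $k$ identical statistics, and let all remaining statistics form one further block of identical statistics. Take different blocks independent. Then $V$ converges in law to $\sum_k kN_k$, where the $N_k$ are independent Poisson variables with means $\gamma_k$. This is the *compound Poisson* law with rates $\gamma_k$.

**Example 2.2.** Let $r=1$ and $\nu=\infty$, and let the $Z_i$ have common correlation $a/\log m$. Given the standard normal common factor $Y$, the count $V$ is asymptotically Poisson with mean $\lambda e^{-a}\cosh(\sqrt{2a}\,Y)$.

The following definition combines the two effects.

**Definition 2.1.** A law is *mixed compound Poisson* if it is the law of $\sum_k kN_k$, where, given a random sequence $(\gamma_k)$, the $N_k$ are independent Poisson variables with means $\gamma_k$. For a pair of counts, $k$ runs over the nonzero pairs of nonnegative integers. The univariate mixed compound Poisson laws with mean at most $\lambda$ form the class $\mathcal M_\lambda$.

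## 3. The limiting structure of the rejections

### 3.1. Configurations of extreme tests

It is convenient to absorb the denominators into the critical values. Let the $Z_i$ be as in (2.1), and let test $i$ reject when $\|Z_i\|>u_i$. The $u_i$ may be random, but they are independent of $(Z_1,\dots,Z_m)$.

**Definition 3.1.** The tests are *at Bonferroni scale* if there are constants $\lambda,b<\infty$ and numbers $u=u(m)\to\infty$ such that

$$
u_i\in[u,bu]\cup\{\infty\}\ \text{ for all } i,\qquad \sum_{i=1}^m\Pr(\|Z_i\|>u_i)\le\lambda .
$$

Tests with $u_i=\infty$ are discarded. For the others put

$$
x_i=u_i(\|Z_i\|-u_i),\qquad e_i=Z_i/\|Z_i\|,\qquad \sigma_i=u_i/u,\qquad q_{ij}=e_i^{\top}C_{ij}\,e_j,
$$

where $C_{ij}$ is the cross-covariance matrix of $Z_i$ and $Z_j$. Call $x_i$ the *excess* of test $i$; the test rejects when $x_i>0$. Call $q_{ij}$ the *signed correlation*. When $r=1$ it is the correlation of $Z_i$ and $Z_j$ multiplied by their observed signs. Each test may also carry a fixed label $\theta_i\in\{0,1\}$. Its *type* is $(\theta_i,e_i,\sigma_i)$, a point of a compact space.

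**Definition 3.2.** A *configuration* is a finite or countable family of excesses and types, together with a positive semidefinite matrix $(q_{ij})$ with unit diagonal, such that
$$n(y):=\#\{i:x_i>y\}<\infty\quad\text{for every real }y.$$
Configurations that differ by a relabeling are identified. A sequence of configurations converges to $\omega$ if, for every $y$ that is not an excess of $\omega$, the finitely many tests above $y$ can be labeled so that their excesses, types and signed correlations converge.

This is the usual vague convergence of point measures, with the matrix carried along. Write $\omega_m$ for the configuration of the $m$ tests.

### 3.2. The cluster theorem

**Theorem 3.1.** *Suppose the tests are at Bonferroni scale. Then the sequence $\omega_m$ is tight, and every subsequential limit $\omega$ has the following properties.*

(a) *Almost surely, $q_{ij}\ge0$ for all $i,j$.*

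(b) *Almost surely, $q_{ij}>0$ and $q_{jk}>0$ imply $q_{ik}>0$. Hence $\omega$ splits into clusters, with positive signed correlation within clusters and zero correlation between them.*

(c) *The clusters form a Cox process. That is, there is a random measure $\Lambda$ on the nonempty configurations such that, given $\Lambda$, the clusters are the points of a Poisson process with intensity $\Lambda$. Moreover $E\int n(y)\,d\Lambda\le\lambda e^{-y}$ for all $y$.*

*Proof.* See Appendix. □

When $\nu=\infty$ and $u_i=u$ is the critical value of level $1/m$, one has $mP_i\simeq e^{-x_i}$ for bounded $x_i$. The theorem then describes the joint law of all P values of order $1/m$. If the cross-covariances tend to zero uniformly, at any rate, every cluster is a single test and the rescaled P values themselves form a Cox process.

Part (a) is an analogue of Talagrand's positivity principle for spin glasses [16]. Part (b) is not a property of the correlation matrix, which is arbitrary. It is a property of the tests that are actually extreme, and it depends on the bound on the expected number of rejections.

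**Example 3.1.** Let $Z_{st}=(Y_s+Y'_t)/\sqrt2$ for $s,t\le n$, where all the $Y$'s are independent standard normal. Take the critical value $\sqrt2\,\bar\Phi^{-1}(1/n)$. The number of rejections is tight, but its mean is unbounded. With probability bounded away from zero, three tests $(s,t)$, $(s,t')$, $(s',t')$ all reject, and their consecutive correlations are $1/2$ while the first and last are uncorrelated. So tightness of the number of rejections is not enough for (b).

## 4. Asymptotic error properties

### 4.1. Limit laws of the error counts

**Theorem 4.1.**

(a) *Assume (2.1) and (2.2), with $r$ fixed and with $\nu=\infty$ or $\nu\to\infty$. Then the total variation distance from the law of $V$ to $\mathcal M_\lambda$ tends to zero, uniformly over all dependence structures allowed by (2.1).*

(b) *Consider two-sided $z$ tests that reject when $|Z_i+\mu_i|>c$, where the $Z_i$ are standard normal and jointly Gaussian with arbitrary correlations. Suppose that $c\to\infty$, that $\max_i|\mu_i|\le(1-\varepsilon)c$ for a fixed $\varepsilon>0$, and that the expected number of rejections is bounded. Let $V$ and $S$ count the rejections with $\mu_i=0$ and $\mu_i\ne0$. Then every subsequential limit law of $(V,S)$ is mixed compound Poisson.*

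*Proof.* See Appendix. □

By Example 2.1, every compound Poisson law with mean at most $\lambda$ occurs as a limit in (a). Consequently, let $f$ be bounded and $B\ge0$. An asymptotic inequality $Ef(V)\le A+B\lambda$ holds for all $\lambda$ and all dependence structures if and only if it holds for all $\lambda$ and independent blocks of identical tests.

### 4.2. Least favorable dependence

In the next theorem, $\sup$ is taken over all dependence structures allowed by (2.1).

**Theorem 4.2.** *Under the assumptions of Theorem 4.1(a), the following hold.*

(a) *If $f$ is bounded, nondecreasing and concave on the nonnegative integers, then $\sup Ef(V)\to Ef(\Pi_\lambda)$.*

(b) *For each $k\ge1$, $\limsup_m\,\sup\Pr(V=k)\le e^{-1}$, with equality if $\lambda\ge k$.*

(c) *If $k\ge1$ and $1-e^{-\lambda/k}\le1/(k+2)$, then $\sup\Pr(V\ge k)\to1-e^{-\lambda/k}$.*

*Proof.* See Appendix. □

Take $f(v)=\min(v,1)$ in (a). When all null hypotheses are true, the ERR is then asymptotically at most $1-e^{-\lambda}$. This is the bound of [6, Theorem 4.1(a)], obtained here for model (2.1) without assuming orthant dependence.

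Suppose next that there are $s\ge1$ false null hypotheses, with $s$ fixed, and that all of them are rejected with probability tending to one. The ERR tends to $\lambda/(\lambda+s)$ whatever the dependence. By (a) with $f(v)=v/(v+s)$, the largest limiting FDR is the strictly smaller number $E[\Pi_\lambda/(\Pi_\lambda+s)]$, attained under independence.

For $k$ or more false positives, Lehmann and Romano [11] showed that the threshold $k\delta/m$ gives level $\delta$, and that it cannot be increased when only the marginal laws are known. Part (c) gives the exact asymptotic threshold in model (2.1), namely $-k\log(1-\delta)/m$, for $\delta\le1/(k+2)$. At $\delta=0.05$ this covers every $k\le18$. Independent blocks of $k$ identical tests are least favorable.

The condition on $\nu$ cannot simply be dropped.

**Example 4.1.** Let $r=\nu=1$ and $\alpha=1/m$. Put $Z_i=a_i^\top g$ and $D_i=|a_i^\top g'|$, where $g,g'$ are independent standard normal vectors in the plane and $a_i=(\cos(\pi i/m),\sin(\pi i/m))$. The critical value is $\simeq2m/\pi$. The rejected angles form a uniformly placed arc around the direction orthogonal to $g'$. The arc has length $\simeq(\pi/m)W$, where $W$ is the absolute value of a standard normal variable divided by an independent $\chi_2$ variable. The density of $W$ is $(1+w^2)^{-3/2}$ for $w>0$. Hence
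$$\Pr(V=1)\to E(1-|W-1|)_+=1+\sqrt5-2\sqrt2>0.40>e^{-1}.$$
By the proof of Theorem 4.2(b), the limit is not mixed compound Poisson.

## 5. Concluding remarks

At Bonferroni scale, arbitrary Gaussian dependence has a simple limiting effect. A latent variable fixes the rates at which clusters of rejections occur, and given that variable the clusters occur independently. This allows bounds on error measures to be proved by calculations with compound Poisson laws.

Three questions remain open. First, the proof uses compactness and gives no rate of convergence. Second, the laws that the mixing measure $\Lambda$ can have are not characterized; it is not claimed that every member of $\mathcal M_\lambda$ occurs. Third, I do not know whether the limiting signed correlations within a cluster must equal one. If they must, then correlations bounded away from $\pm1$ would always give a mixed Poisson limit for two-sided $z$ tests.

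## Appendix

### A.1. Tightness and invariance

If $Z\sim N(0,I_r)$ and $y$ is fixed, then
$$\Pr\{v(\|Z\|-v)>y\}\big/\Pr(\|Z\|>v)\to e^{-y}\qquad\text{as }v\to\infty.$$
Condition on the $u_i$ and sum over $i$. This gives $\limsup_m E\,n(y)\le\lambda e^{-y}$ for $\omega_m$.

A set of configurations on which the largest excess and each $n(y)$ are bounded is relatively compact: order the tests by excess and use a diagonal argument. Hence $\omega_m$ is tight. Pass to a subsequence with limit $\omega$. By Fatou's lemma,

$$
E\,n(y)\le\lambda e^{-y}\quad\text{for all }y.\tag{A.1}
$$

The same estimate, applied to short intervals, shows that almost surely no excess of $\omega$ equals a given number $y$.

Given $\omega$, let $(\xi_i)$ be centered Gaussian with covariance $(q_{ij})$. For $T>0$, let $\omega^T$ have the same types and signed correlations as $\omega$, and excesses

$$
x_i^T=x_i+\sigma_i\sqrt T\,\xi_i-\sigma_i^2T/2.\tag{A.2}
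$$

**Lemma A.1.** *For every $T>0$, $\omega^T$ has the same law as $\omega$.*

*Proof.* Let $(Z_i')$ be an independent copy of $(Z_i)$. Put $\varepsilon=T/u^2$ and $\tilde Z_i=\sqrt{1-\varepsilon}\,Z_i+\sqrt\varepsilon\,Z_i'$. The pair $(Z,\tilde Z)$ is exchangeable. So the configuration $\tilde\omega_m$, built from $\tilde Z$ and the same $u_i$, has the law of $\omega_m$. Uniformly over tests with $|x_i|$ and $\|Z_i'\|$ bounded, Taylor expansion gives

$$
\tilde x_i=x_i+\sigma_i\sqrt T\,e_i^\top Z_i'-\sigma_i^2T/2+o(1),\qquad \tilde e_i=e_i+o(1).
$$

Since $C_{ij}$ has operator norm at most one, also $\tilde q_{ij}=q_{ij}+o(1)$. Given $Z$ and the $u_i$, each $Z_i'$ is standard normal, and the variables $e_i^\top Z_i'$ are centered Gaussian with covariance $(q_{ij})$. Therefore, for fixed $L$, the part of $\tilde\omega_m$ coming from tests with $x_i>-L$ converges in law to the corresponding part of $\omega^T$.

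It remains to bound the contribution of the other tests above a level $y$. By exchangeability,
$$E\,\#\{i:x_i\le-L,\ \tilde x_i>y\}=E\,\#\{i:x_i>y,\ \tilde x_i\le-L\}.$$
Separate the tests with $x_i>K$. For large $L$, the limit superior of the right side is at most
$$\lambda e^{-K}+\lambda e^{-y}\,\bar\Phi\Big(\frac{L+y-b^2T/2}{b\sqrt T}\Big).$$
This tends to zero as $L\to\infty$ and then $K\to\infty$.

For $\omega^T$ and large integer $L$, (A.1) bounds the corresponding expectation by
$$\sum_{l\ge L}\lambda e^{l+1}\bar\Phi\big((l+y)/(b\sqrt T)\big),$$
which also tends to zero. In particular $\omega^T$ is a configuration almost surely. The standard approximation theorem for convergence in law now gives $\tilde\omega_m\to\omega^T$. □

For the rest of the proof fix a level $y$. Write $\Pr_\omega$ for probability given $\omega$, and put $p_j=\Pr_\omega(x_j^T>y)$. By Lemma A.1,

$$
E\sum_jp_j\le\lambda e^{-y}.\tag{A.3}
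$$

Call $j$ *high* if $x_j>T/4$. The expected number of high tests is at most $\lambda e^{-T/4}$. If $j$ is not high, then given $\omega$ the variable $x_j^T$ is normal with mean at most $-T/4$ and standard deviation at most $b\sqrt T$.

### A.2. Proof of Theorem 3.1(a)

Fix $\delta>0$, and take $T$ so large that $s:=(T/4+y)/(b\sqrt T)>0$. Let $i,j$ be tests that are not high, with $q_{ij}\le-\delta$. The events $x_i^T>y$ and $x_j^T>y$ have the form $\xi_i>s_i$ and $\xi_j>s_j$, with $s_i,s_j\ge s$. Given $\xi_i>s_i$, the second event has probability at most
$$\bar\Phi(s_j+\delta s)\le e^{-\delta^2s^2/2}\,\bar\Phi(s_j).$$
So both events occur with probability at most $e^{-\delta^2s^2/2}p_ip_j$.

Hence the probability that $\omega^T$ contains two tests above $y$ with signed correlation at most $-\delta$ is at most

$$
\lambda e^{-T/4}+E\min\Big\{1,\ e^{-\delta^2s^2/2}\Big(\sum_jp_j\Big)^2\Big\}\le\lambda e^{-T/4}+e^{-\delta^2s^2/4}\lambda e^{-y}.
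$$

By Lemma A.1 this probability does not depend on $T$. Letting $T\to\infty$ shows that it is zero. Since $y$ and $\delta$ are arbitrary, (a) follows. □

### A.3. Proof of Theorem 3.1(b)

The next lemma is a Gaussian analogue of the van den Berg–Kesten inequality [3]. Its proof is the usual interpolation argument for inequalities of Slepian type; see Kahane [9].

**Lemma A.2.** *Let $(W_i)$ be a countable Gaussian family with arbitrary means and nonnegative covariances. Let $\mathcal P$ be a set of pairs $(i,k)$ with $\operatorname{Cov}(W_i,W_k)=0$. Then*
$$\Pr\big(W_i>y\text{ and }W_k>y\text{ for some }(i,k)\in\mathcal P\big)\le\Pr\big(W_i>y\text{ for some }i\big)^2 .$$

*Proof.* By monotone convergence, assume the family is finite. For binary vectors $v,v'$ put $F(v,v')=\max_{(i,k)\in\mathcal P}v_iv'_k$, and extend $F$ multilinearly to the cube.

Let $(i,k)\notin\mathcal P$, and fix binary values of the other variables. Then $F$ has the form $\max(c_0,c_1v_i,c_2v_k')$ with $c_0,c_1,c_2\in\{0,1\}$. Its mixed difference in $(v_i,v'_k)$ is nonpositive. Therefore $\partial^2F/\partial v_i\partial v'_k\le0$ throughout the cube.

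Let $\varphi$ be a smooth nondecreasing function with values in $[0,1]$ and bounded derivatives, applied coordinatewise. Let $(W,W^t)$ be jointly Gaussian, with both parts distributed as $W$ and with cross-covariance $t\operatorname{Cov}(W)$. Gaussian integration by parts gives

$$
\frac d{dt}E\,F\big(\varphi(W),\varphi(W^t)\big)=\sum_{i,k}\operatorname{Cov}(W_i,W_k)\,E\Big[\varphi'(W_i)\varphi'(W_k^t)\frac{\partial^2F}{\partial v_i\partial v'_k}\Big]\le0,
$$

because the terms with $(i,k)\in\mathcal P$ vanish. Compare $t=1$ with $t=0$, and let $\varphi$ increase to the indicator of $(y,\infty)$. At $t=1$ one obtains the left side of the lemma. At $t=0$ the two copies are independent, and the value is at most the right side. □

Fix $\delta\in(0,1)$ and $K>|y|$. For each $j$, regress the evolved excesses on $x_j^T$:

$$
x_i^T=\beta_{ij}\,x_j^T+Y_{ij},\qquad \beta_{ij}=q_{ij}\sigma_i/\sigma_j .\tag{A.4}
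$$

Given $\omega$, the family $(Y_{ij})_i$ is Gaussian and independent of $x_j^T$. Let $I_j=\{i:q_{ij}\ge\delta\}$. On this set $\beta_{ij}\ge\delta/b$. Define

$$
\tau_j=\inf_{i\in I_j}\frac{y-Y_{ij}}{\beta_{ij}},\qquad
\tau_j'=\inf_{\substack{i,k\in I_j\\ q_{ik}=0}}\max\Big\{\frac{y-Y_{ij}}{\beta_{ij}},\ \frac{y-Y_{kj}}{\beta_{kj}}\Big\},
$$

with $\inf\emptyset=\infty$. Some member of $I_j$ lies above $y$ in $\omega^T$ exactly when $x_j^T>\tau_j$. Two uncorrelated members do so exactly when $x_j^T>\tau'_j$. Put
$$a_j=\Pr\nolimits_\omega(\tau_j<-K),\qquad a_j'=\Pr\nolimits_\omega(\tau_j'<K).$$

*Step 1: $a_j$ is small on average.* If $x_j^T>y$ and $\tau_j<-K$, then by (A.4) some excess of $\omega^T$ exceeds $y+\delta(y+K)/b$. By independence, this pair of events has conditional probability $p_ja_j$. Sum over $j$ and use Lemma A.1:

$$
E\sum_jp_ja_j\le E\Big[n(y)\,;\ \sup_ix_i>y+\delta(y+K)/b\Big]=:\varepsilon_1(\delta,K).\tag{A.5}
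$$

The right side does not depend on $T$. By (A.1) and dominated convergence it tends to zero as $K\to\infty$.

*Step 2: $a_j'$ is small when $a_j$ is.* Fix $\eta\in(0,1)$. Given $\omega$, let $\zeta$ be independent of $(Y_{ij})_i$ and normal with variance $\sigma_j^2T$, its mean chosen so that $\Pr_\omega(\zeta>0)=\eta$. The variables $W_i=\beta_{ij}\zeta+Y_{ij}$, $i\in I_j$, have the same covariances as the $x_i^T$. These are nonnegative by part (a). Lemma A.2 gives

$$
\Pr\nolimits_\omega(\zeta>\tau_j')\le\Pr\nolimits_\omega(\zeta>\tau_j)^2 .
$$

For $T$ large enough, depending only on $\eta$ and $K$, we have $\Pr_\omega(\zeta\ge K)\ge\eta/2$ and $\Pr_\omega(\zeta>-K)\le2\eta$. Hence
$$a_j'\,\eta/2\le(a_j+2\eta)^2.$$
If $a_j\le\eta$, this gives $a_j'\le18\eta$. If $a_j>\eta$, then $a_j'\le1\le a_j/\eta$. In both cases

$$
a_j'\le18\eta+a_j/\eta .\tag{A.6}
$$

*Step 3: conclusion.* Let $N^*$ count the tests $j$ above $y$ for which there are $i,k\in I_j$, both above $y$, with $q_{ik}=0$. If $j$ is counted in $\omega^T$, then either $x_j^T>K$, or $x_j^T>y$ and $\tau_j'<K$. By Lemma A.1, (A.3), (A.5) and (A.6),

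$$
EN^*\le\lambda e^{-K}+E\sum_jp_ja_j'\le\lambda e^{-K}+18\eta\lambda e^{-y}+\varepsilon_1(\delta,K)/\eta .
$$

Let $K\to\infty$ and then $\eta\to0$. This gives $N^*=0$ almost surely. Since $y$ and $\delta$ are arbitrary and all signed correlations are nonnegative, (b) follows. □

### A.4. Proof of Theorem 3.1(c)

For a cluster $C$ of $\omega$, put
$$\pi_C=\Pr\nolimits_\omega(x_i^T>y\text{ for some }i\in C).$$

**Lemma A.3.** *As $T\to\infty$, $E\sum_C\pi_C^2\to0$.*

*Proof.* Let $C(j)$ be the cluster of $j$. Since $\pi_C\le\sum_{j\in C}p_j$,
$$\sum_C\pi_C^2\le\sum_jp_j\,\pi_{C(j)}.$$
Let $A_j$ be the event that $x_k^T>y$ for some $k$ with $0<q_{jk}<\delta$. Every member of $C(j)$ is such a $k$ or belongs to $I_j$. Therefore

$$
\pi_{C(j)}\le\Pr\nolimits_\omega(A_j)+\Pr\nolimits_\omega(x_j^T>\tau_j)\le\Pr\nolimits_\omega(A_j)+a_j+\Pr\nolimits_\omega(x_j^T>-K).
$$

By (A.4), the conditional probability of $A_j$ given $x_j^T$ is nondecreasing in $x_j^T$. Hence $p_j\Pr_\omega(A_j)\le\Pr_\omega(x_j^T>y,\ A_j)$. By Lemma A.1,

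$$
E\sum_jp_j\Pr\nolimits_\omega(A_j)\le E\,\#\{j:x_j>y,\text{ and }0<q_{jk}<\delta\text{ for some }k\text{ with }x_k>y\}=:\varepsilon_2(\delta).
$$

Only finitely many tests lie above $y$, so $\varepsilon_2(\delta)\to0$ as $\delta\to0$ by dominated convergence.

In the term $\Pr_\omega(x_j^T>-K)$, separate the high tests from the others. Together with (A.3) and (A.5), this gives for $T>4K$

$$
E\sum_C\pi_C^2\le\varepsilon_2(\delta)+\varepsilon_1(\delta,K)+\lambda e^{-T/4}+\lambda e^{-y}\,\bar\Phi\Big(\frac{T/4-K}{b\sqrt T}\Big).
$$

Let $T\to\infty$, then $K\to\infty$, then $\delta\to0$. □

The maps (A.2) define a Markov semigroup on configurations, and the law of $\omega$ is invariant for it. So there is a stationary Markov chain $(\omega^{(t)})_{t\in\mathbb Z}$ with $\omega^{(0)}=\omega$ and these transitions. Put
$$\mathcal G_T=\sigma(\omega^{(t)}:t\le-T),\qquad \mathcal G=\bigcap_T\mathcal G_T.$$

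Let $\mathcal C$ be the point process on the nonempty configurations whose points are the clusters of $\omega$. Using regular conditional distributions, define the random measures
$$\Lambda_T=E[\mathcal C\mid\mathcal G_T],\qquad \Lambda=E[\mathcal C\mid\mathcal G].$$

Let $f\ge0$ be measurable and vanish on configurations with no excess above $y$. The evolution does not change the signed correlations. So the clusters of $\omega$ are the evolved clusters of $\omega^{(-T)}$. By (b) their Gaussian increments are uncorrelated, and hence independent given $\mathcal G_T$. Thus

$$
E\big[e^{-\int f\,d\mathcal C}\,\big|\,\mathcal G_T\big]=\prod_C(1-w_C),\qquad \sum_Cw_C=\int(1-e^{-f})\,d\Lambda_T .
$$

Here $C$ runs over the clusters of $\omega^{(-T)}$, and $w_C\in[0,\pi_C]$ is the conditional mean of $1-e^{-f}$ at the evolved cluster. It follows that

$$
\Big|E\big[e^{-\int f\,d\mathcal C}\,\big|\,\mathcal G_T\big]-\exp\Big\{-\int(1-e^{-f})\,d\Lambda_T\Big\}\Big|\le\sum_C\pi_C^2 .
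$$

The right side tends to zero in mean, by Lemma A.3 and stationarity. The variable $\int(1-e^{-f})\,d\mathcal C$ is at most $n(y)$ and so is integrable. The reverse martingale theorem therefore applies to both terms on the left, and yields

$$
E\big[e^{-\int f\,d\mathcal C}\,\big|\,\mathcal G\big]=\exp\Big\{-\int(1-e^{-f})\,d\Lambda\Big\}.
$$

This holds for every $y$ and $f$. Hence, given $\mathcal G$, the process $\mathcal C$ is Poisson with intensity $\Lambda$. Finally, $E\int n(y)\,d\Lambda=E\,n(y)\le\lambda e^{-y}$. □

### A.5. Proof of Theorem 4.1

For (a), take any sequence of dependence structures. Let $c$ be the critical value of level $\alpha$, so that $c\to\infty$, and put $u_i=cD_i$. If $\nu=\infty$, the tests are at Bonferroni scale.

If $\nu<\infty$, write
$$Q=\|Z_i\|^2+\nu D_i^2,\qquad B=\nu D_i^2/Q.$$
These variables are independent, with laws $\chi^2_{\nu+r}$ and $\mathrm{Beta}(\nu/2,r/2)$. The test rejects when $B<b_0:=\nu/(\nu+c^2)$, and $u_i^2=c^2BQ/\nu$. Put $w^2=c^2b_0$. Then $w\to\infty$, because both $c$ and $\nu$ tend to infinity.

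Given rejection, $Q/\nu\in[1/2,2]$ with probability tending to one. On $[0,1/2]$ the density of $B$ at $t$ is within a constant factor of a multiple of $t^{\nu/2-1}$. Hence, for a constant $c_r$ depending only on $r$,
$$\Pr(B<b_0/4\mid B<b_0)\le\frac{\Pr(B<b_0/4)}{\Pr(B<b_0/2)}\le c_r\,2^{-\nu/2}.$$
So, given rejection, $u_i^2\in[w^2/8,\,2w^2]$ with probability tending to one. Replace $u_i$ by $\infty$ whenever it is outside this range. This changes $V$ with probability at most $m\alpha\cdot o(1)$, and the modified tests are at Bonferroni scale with $b=4$.

By Theorem 3.1, every subsequence has a further subsequence along which $V$ converges in law to $n(0)$. Given $\Lambda$, this count is compound Poisson with rates $\gamma_k=\Lambda\{n(0)=k\}$. Its mean is at most $\lambda$, by Fatou's lemma. On the integers, convergence in law implies convergence in total variation. Since the sequence of dependence structures was arbitrary, the convergence is uniform.

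For (b), represent test $i$ by two tests. One has statistic $Z_i$ and critical value $c-\mu_i$; the other has statistic $-Z_i$ and critical value $c+\mu_i$. Give both the label $\theta=0$ if $\mu_i=0$, and $\theta=1$ otherwise. All critical values lie in $[\varepsilon c,2c]$. The sum in Definition 3.1 is twice the expected number of original rejections. So these $2m$ tests are at Bonferroni scale.

The counts $V$ and $S$ are the numbers of positive excesses with $e=+1$ and with $\theta=0$ and $\theta=1$ respectively. Both are additive over clusters, and Theorem 3.1(c) gives the result. □

### A.6. Proof of Theorem 4.2

The lower bounds come from Example 2.1. Take $\gamma_1=\lambda$ for (a), $\gamma_k=1$ for (b), and $\gamma_k=\lambda/k$ for (c), with all other rates zero.

By Theorem 4.1(a), it suffices to prove the upper bounds for laws in $\mathcal M_\lambda$. Condition on the rates. Then $V=\sum_jjN_j$ is compound Poisson with mean $\mu$, where $E\mu\le\lambda$.

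(a) Extend $f$ by linear interpolation. The sum of $j$ independent copies of $N_j$ is the average of $j$ variables distributed as $jN_j$. By concavity, replacing $jN_j$ by this sum cannot decrease $Ef(V)$. Doing so for every $j$ gives $Ef(V)\le Ef(\Pi_\mu)$.

The first two derivatives of $\mu\mapsto Ef(\Pi_\mu)$ are expectations of the first two differences of $f$. So this function is nondecreasing and concave, and Jensen's inequality completes the proof.

(b) Write $V$ as the sum of a Poisson number $N$ of independent, identically distributed positive jumps. Let $U_1<U_2<\cdots$ be the partial sums of the jumps. At most one of them equals $k$. Hence
$$\Pr(V=k)=\sum_{n\ge1}\Pr(N=n)\Pr(U_n=k)\le\max_{n\ge1}\Pr(N=n)\le e^{-1}.$$

(c) Let $V'=\sum_{j<k}jN_j$, with mean $kv$, and put $h=\sum_{j\ge k}\gamma_j$. Then $v+h\le\mu/k$ and $\Pr(V<k)=e^{-h}\Pr(V'<k)$. We first show that

$$
\Pr(V'\ge k)\le\rho v,\qquad \rho:=\frac{k+1}{k+2}.\tag{A.7}
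$$

If $kv\ge k+1$, then $\rho v\ge1$ and there is nothing to prove. Otherwise the compound Poisson recursion gives
$$k\Pr(V'=k)=\sum_{j<k}j\gamma_j\Pr(V'=k-j)\le(k+1)\Pr(1\le V'<k).$$
Consequently
$$kv\ge\Pr(1\le V'<k)+k\Pr(V'=k)+(k+1)\Pr(V'>k)\ge\Big(k+\frac k{k+1}\Big)\Pr(V'\ge k),$$
which is (A.7).

Put $c=\lambda/k$. The hypothesis of (c) says that $\rho\le e^{-c}$. We claim that

$$
\Pr(V<k)\ge e^{-c}(1+c-v-h).\tag{A.8}
$$

If $v\le c$, then $1-\rho v\ge1-ve^{-v}\ge e^{-v}$. So $\Pr(V<k)\ge e^{-v-h}$, and (A.8) follows by convexity of the exponential function.

If $v>c$, then
$$1-\rho v\ge e^{-c}-\rho(v-c)\ge e^{-c}A,\qquad A:=1+c-v<1.$$
When $A\le0$, (A.8) is trivial. When $A>0$, it follows from $e^{-h}A\ge A-h$.

Finally, average (A.8) over the rates and use $E(v+h)\le\lambda/k=c$. This gives $\Pr(V<k)\ge e^{-\lambda/k}$. □
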